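# Sharp Convergence Rates of Decentralized Gradient Methods over Cluster Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the continuous-time decentralized consensus-based gradient (DCG) method approaches the minimizer of a sum of strongly convex, possibly nonsmooth functions. For scalar problems over cluster networks, Dutta, Masrourisaadat and Doan gave a bound of order $\ln(T)/T$ on the squared error of a time average. We show that the true rate is $1/T^2$ at every node, without averaging or separation of time scales, and we find the exact constant for the best step size. In dimension $d\ge2$ the worst-case rate is only $1/T$. We compute its exact constant on every graph and in every dimension for the standard step sizes. No other step size or time average improves on the best of these constants by more than a factor $1.63$.

## I. Introduction

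We consider a network of nodes that minimize the average of their private costs with the DCG method [2]. Each node moves toward its neighbors and along its own negative gradient. Of particular interest are cluster networks, in which well-connected groups are joined by a few links. Averaging on such networks is fast inside the groups and slow between them [3].

Dutta, Masrourisaadat and Doan [1] used this structure to study continuous-time DCG with step size $2/(\mu t)$. For Lipschitz, $\mu$-strongly convex scalar costs, their theorem bounds the squared error of each node's time average by $O(\ln(T)/T)$. It requires the internal connectivity to dominate the external one. They remark that the same analysis applies to vector variables.

**Main contributions.** We prove three results, valid on every connected graph. The graph parameters $\tau$ and $\theta_k$ are defined in (3), and $L$ bounds the local gradients at the minimizer.

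1. For $d=1$, the same dynamics has squared error at most $(4L\tau/\mu T)^2$ at every node and every time. The best possible error over all step sizes and time averages is $(1+o(1))(L\tau/\mu T)^2$.
2. For $d\ge2$ and step size $c/(\mu(t+1))$ with $c\ge1$, the worst-case squared error is $(K_c+o(1))\,\theta_{d-1}L^2/(\mu^2T)$. Here $K_c$ is explicit, with $K_1\approx0.407$ and $K_2\approx0.646$.
3. For $d\ge2$, no step size or time average can replace $K_c$ by a number below $1/4$.

We also bound the graph parameters in terms of the cluster structure, without the dominance condition of [1].

**Technical Approach.** We rescale the error by an integrating factor. In one dimension the rescaled system preserves order, and an explicit barrier gives the rate $1/T^2$. In higher dimension, disagreement in $d-1$ directions can push the network average along the remaining direction. We measure this effect exactly with a Lyapunov function that multiplies the squared error by a nonlinear weight of the energy. The view of DCG as a penalized gradient system is standard [4], [5], and energy arguments in rescaled coordinates appear in [6], [7]. Our cluster estimate follows the decomposition method of [8].

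For nonsmooth strongly convex costs, the best earlier bounds we know for this method have order $1/T$. Tsianos and Rabbat [9] obtained $O(\ln(T)/T)$ for a related scheme. The closest recent results are [10, Lemma 3.8] and [11, Proposition 4], which give $O(1/T)$ mean-square distance with constants depending on the spectral gap. They cover discrete time and noise, which we do not. Squared distance $O(1/T^2)$ is known for Lipschitz gradients [12], with a constant that grows with the smoothness parameter. Lower bounds are known for constant steps on quadratics [13] and for black-box methods in high dimension [14], and worst cases at short horizons can be computed numerically [15]. To our knowledge, the nonsmooth $1/T^2$ rate, its failure in the plane, and the exact constants are new.

**Notation.** The Euclidean norm and product are $|x|$ and $x\cdot y$. For $\mathbf x=(x_1,\dots,x_N)$ we put $\bar x=\frac1N\sum_i x_i$, $\langle\mathbf x,\mathbf y\rangle=\frac1N\sum_ix_i\cdot y_i$ and $\|\mathbf x\|^2=\langle\mathbf x,\mathbf x\rangle$. Matrices act on the node index. For a symmetric matrix $\mathbf M$, we write $\mathbf M^+$, $\|\mathbf M\|$ and $\sigma_2(\mathbf M)$ for its pseudoinverse, spectral norm and second smallest eigenvalue. Differential relations hold almost everywhere.

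## II. Problem Formulation

The nodes seek the minimizer $x^\star$ of $\frac1N\sum_i f_i$, where $f_i:\mathbb R^d\to\mathbb R$. They communicate over a graph $G$ with Laplacian $\mathbf L$ and run

$$\dot x_i\in-(\mathbf L\mathbf x)_i-\gamma(t)\,\partial f_i(x_i).\tag{1}$$

A *step size* is any locally integrable function $\gamma\ge0$. We call it *regular* if it is positive, continuously differentiable, and $\frac{d}{dt}(1/\gamma)\le\mu$. For example, $c/(\mu(t+t_0))$ is regular for $c\ge1$ and $t_0>0$.

**Assumption 1.** The graph $G$ is undirected and connected, and $N\ge2$.

**Assumption 2.** Each $f_i$ is $\mu$-strongly convex. There are $g_i\in\partial f_i(x^\star)$ with $\sum_i g_i=0$ that lie in a common ball of radius $L$.

**Remark 1.** A strongly convex function cannot be Lipschitz on all of $\mathbb R^d$, so the Lipschitz hypothesis of [1] has to be read on a bounded region. Assumption 2 is weaker: the bound on the $g_i$ holds once the $f_i$ are $L$-Lipschitz near $x^\star$.

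The right side of (1) is upper semicontinuous in $\mathbf x$, has nonempty compact convex values, and is locally bounded by an integrable function of $t$. Absolutely continuous solutions therefore exist locally [16]. They are global because $\frac{d}{dt}\|\mathbf x-\mathbf 1x^\star\|\le\gamma\|\mathbf g\|$, and unique by Lemma 2 below.

For a probability measure $\nu$ on $[0,T]$, define

$$\mathcal E_d(T;\gamma,\nu)=\sup\ \max_p\Big|\int x_p\,d\nu-x^\star\Big|^2,\qquad \mathcal E_d^\star(T)=\inf_{\gamma,\nu}\mathcal E_d(T;\gamma,\nu).\tag{2}$$

The supremum is over costs satisfying Assumption 2 and initial states with $\max_i|x_i(0)-x^\star|\le L/\mu$. The uniform measure gives the output of [1]. We omit $\nu$ when the output is $x_p(T)$.

## III. Dynamics of DCG over Cluster Networks

### A. Network parameters

The graph enters our results through

$$\tau=\max_p\sum_j|\mathbf L^+_{pj}|,\qquad H=N\max_p\mathbf L^+_{pp},\qquad \theta_k=\max_{\xi_i\in\mathbb R^k,\ |\xi_i|\le1}\langle\boldsymbol\xi,\mathbf L^+\boldsymbol\xi\rangle.\tag{3}$$

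The first two are mixing-time and hitting-time parameters of the random walk on $G$ [17]. The third is the value of a rank-constrained Grothendieck problem [18]. Since $\mathbf L^+$ is positive semidefinite, $|\mathbf L^+_{ij}|\le H/N$. Hence, for $k\ge1$,

$$0<\theta_k\le\tau\le H,\qquad\theta_k\le1/\sigma_2(\mathbf L).$$

**Cluster structure.** Suppose the nodes are partitioned into $r\ge2$ connected clusters, each with between $2$ and $N_{\max}$ nodes. Split $\mathbf L=\mathbf L^I+\mathbf L^E$ into internal and external edges, and let $\mathbf U$ be the $N\times r$ membership matrix. Let $\sigma^I$ be the smallest algebraic connectivity of a cluster, and let $\sigma^E=\sigma_2(\mathbf U^T\mathbf L^E\mathbf U)$. Put

$$\chi=1+\frac{\|\mathbf L^E\|}{\sigma^I},\qquad\Lambda=\frac1{\sigma^I}+\frac{\chi N_{\max}}{\sigma^E},\qquad\hat r=r\Big(1+\frac{\sigma^E}{\sigma^I}\Big).$$

**Lemma 1.** For every such partition, $\theta_k\le\Lambda$, $H\le3\hat r\Lambda$ and $\tau\le\Lambda(3+\ln\hat r)$.

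*Proof.* Take $\mathbf x\in\mathbb R^N$ with cluster means $m\in\mathbb R^r$. Put $\mathbf e=\mathbf x-\mathbf Um$ and $E=\mathbf x^T\mathbf L\mathbf x$. Then $|\mathbf e|^2\le\mathbf x^T\mathbf L^I\mathbf x/\sigma^I$. The triangle and Cauchy–Schwarz inequalities give

$$(m^T\mathbf U^T\mathbf L^E\mathbf Um)^{1/2}\le(\mathbf x^T\mathbf L^E\mathbf x)^{1/2}+\|\mathbf L^E\|^{1/2}|\mathbf e|\le(\chi E)^{1/2}.$$

Thus $\sum_\alpha(m_\alpha-\bar m)^2\le\chi E/\sigma^E$, where $\bar m=\frac1r\sum_\alpha m_\alpha$. It follows that $\sum_i(x_i-\bar x)^2\le\sum_i(x_i-\bar m)^2\le\Lambda E$, so $\theta_k\le1/\sigma_2(\mathbf L)\le\Lambda$.

We also have

$$|x_p-\bar x|^2\le\big(|\mathbf e|+\max_{\alpha,\beta}|m_\alpha-m_\beta|\big)^2\le3(1/\sigma^I+\chi/\sigma^E)E.$$

For the $p$-th column of $\mathbf L^+$, both $x_p-\bar x$ and $E$ equal $\mathbf L^+_{pp}$. With $N\le rN_{\max}$, this gives the bound on $H$.

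Finally, $\mathbf L^+=\int_0^\infty(e^{-s\mathbf L}-\mathbf 1\mathbf 1^T/N)\,ds$. Row $p$ of the integrand has $\ell_1$ norm at most $2$. For $s\ge\Lambda/2$, the square of this norm is at most

$$N(e^{-2s\mathbf L}-\mathbf 1\mathbf 1^T/N)_{pp}\le H\max_{\lambda\ge1/\Lambda}\lambda e^{-2s\lambda}\le3\hat re^{-2s/\Lambda}.$$

Splitting the integral at $s=\Lambda(1+\ln\hat r)/2$ gives the bound on $\tau$. ∎

### B. Rescaled variable

In all remaining lemmas and proofs we take $\mu=L=1$ and $x^\star=0$. This amounts to replacing $x$ by $\mu(x-x^\star)/L$ and $\gamma$ by $\mu\gamma$. With $b_i=-g_i$, Assumption 2 says exactly that

$$f_i(x)=f_i(0)+\tfrac12|x|^2-b_i\cdot x+h_i(x),$$

where $h_i\ge0$ is convex, $h_i(0)=0$, and the $b_i$ sum to zero and lie in a ball of radius $1$. Put $\mathbf u=\mathbf L^+\mathbf b$. Since $\mathbf L^+\mathbf 1=0$,

$$\mathbf L\mathbf u=\mathbf b,\qquad\bar u=0,\qquad|u_i|\le\tau,\qquad\langle\mathbf b,\mathbf u\rangle\le\theta_d.$$

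Let $w(t)=\exp\int_0^t\gamma$ and $\mathbf z=w\mathbf x$. Then (1) becomes

$$\dot{\mathbf z}=-\mathbf L\mathbf z+\dot w(\mathbf b-\mathbf v),\qquad v_i\in\partial h_i(x_i),\qquad v_i\cdot x_i\ge h_i(x_i)\ge0.\tag{4}$$

For a regular step size, $\dot w>0$ and $\ddot w\ge0$.

We will use the following fact. At almost every time, the maximum of finitely many absolutely continuous functions has the same derivative as each function attaining it.

**Lemma 2.** For two solutions $\mathbf x,\mathbf x'$, the function $w\max_i|x_i-x_i'|$ is nonincreasing.

*Proof.* Put $\boldsymbol\Delta=\mathbf z-\mathbf z'$. Monotonicity of $\partial h_i$ gives $\frac12\frac d{dt}|\Delta_i|^2\le-\Delta_i\cdot(\mathbf L\boldsymbol\Delta)_i$. The right side is nonpositive when $i$ maximizes $|\Delta_i|$. ∎

## IV. Main Results

We first give finite-time bounds, then the exact constant for $d\ge2$, and then lower bounds for arbitrary step sizes. The lemmas of this section are proved in the Appendix. The letter $C$ denotes constants that depend only on $G$ and, where it appears, on $c$. Our energy function is

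$$V=\frac{\langle\mathbf z,\mathbf L\mathbf z\rangle}{2\dot w}-\langle\mathbf b,\mathbf z\rangle+D,\qquad D=\frac wN\sum_ih_i(x_i)\ge0.$$

### A. Finite-time bounds

**Lemma 3.** If $d=1$, $\gamma$ is regular and $\mathbf x(0)=0$, then $|x_p|\le2\tau\gamma$ and $|\bar x|\le\tau\gamma$.

**Lemma 4.** If $\gamma$ is regular and $\mathbf x(0)=0$, then

$$\dot V\le-\frac{\|\dot{\mathbf z}\|^2}{\dot w}-\frac{\ddot w}{2\dot w^2}\langle\mathbf z,\mathbf L\mathbf z\rangle.\tag{5}$$

Moreover, $V\le0$, $\|\mathbf x\|^2\le\gamma\theta_d/2$ and $|x_p-\bar x|\le2\gamma\sqrt{H\theta_d}$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $\gamma$ be regular. Put $R(T)=e^{-\mu\int_0^T\gamma}\max_i|x_i(0)-x^\star|$. For every node $p$ and every $T\ge0$,

$$|x_p(T)-x^\star|\le R(T)+\begin{cases}2L\tau\gamma(T),&d=1,\\[2pt] L\sqrt{\theta_d\gamma(T)/(2\mu)}+2L\sqrt{H\theta_d}\,\gamma(T),&d\ge1.\end{cases}$$

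In particular, take a cluster network and $\gamma=2/(\mu t)$. Every solution on $(0,\infty)$ that is bounded near $0$ satisfies

$$|x_p(T)-x^\star|^2\le\frac{16L^2\tau^2}{\mu^2T^2}\le\frac{16L^2\Lambda^2(3+\ln\hat r)^2}{\mu^2T^2}\qquad(d=1),\tag{6}$$

$$|x_p(T)-x^\star|^2\le\frac{L^2\Lambda}{\mu^2T}\Big(1+7\sqrt{\hat r\Lambda/T}\Big)^2\qquad(d\ge1).\tag{7}$$

**Remark 2.** Bound (6) concerns the dynamics and step size of [1]. The time average used there also improves. Integrating these bounds, with the estimate on $\|\mathbf x\|$ from Lemma 4 near $t=0$, gives it squared error $O(\ln^2(T)/T^2)$ for $d=1$ and $O(1/T)$ for all $d$.

*Proof of Theorem 1.* By Lemma 2, each node is within $R(T)$ of its value in the solution started at $x^\star$. Apply Lemma 3 to that solution, or Lemma 4 together with $|\bar x|\le\|\mathbf x\|$.

For $\gamma=2/(\mu t)$, start at a time $t_0>0$. The initial term is $O(t_0^2/T^2)$ and vanishes as $t_0\to0$. Lemma 1 then gives (6) and (7). ∎

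### B. The exact constant for $d\ge2$

Fix $c\ge1$ and define

$$S(a)=a\int_0^1e^{-a(1-s)}s^{c-1}ds,\qquad K_c=c^2\max_{a>0}\frac{S(a)^2}{a}.$$

For instance, $K_1=\max_{a>0}(1-e^{-a})^2/a=0.4072\ldots$

In the lemmas and proofs of this subsection we shift time to start at $1$, so that $\gamma=c/t$ and $w=t^c$. Put

$$\mathbf y=\frac{\mathbf z}{\dot w}=\frac{\mathbf x}{\gamma},\quad\boldsymbol\zeta=\frac{\dot{\mathbf z}}{\dot w},\quad q=\|\mathbf y\|^2,\quad X=\langle\mathbf y,\boldsymbol\zeta\rangle,\quad\Psi=\frac V{\dot w}+\frac12\langle\mathbf b,\mathbf u\rangle.$$

**Lemma 5.** Let $d\ge2$ and $\mathbf x(1)=0$. Then $\Psi\ge0$, $q\le Ct$, $|y_p-\bar y|\le C$ and $\int_1^T\|\boldsymbol\zeta\|^2\le C(1+\ln T)$. There is a function $J$ such that

$$\dot q=2X-\frac{2(c-1)}tq,\qquad X\le J,\qquad\dot\Psi\le-\|\boldsymbol\zeta\|^2+\frac{c-1}tJ.\tag{8}$$

Whenever $q\ge C$, it satisfies

$$J\le\max_{0\le\phi\le\sqrt{2\Psi}}\Big(\sqrt{\theta_{d-1}}\,\phi-\frac{\phi^2}2\Big)-\Psi+\varepsilon,\qquad\varepsilon=C\big(q^{-1/2}+\|\boldsymbol\zeta\|\big).\tag{9}$$

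**Lemma 6.** There are $\rho_\star\in[1/2,1)$ and a positive $C^1$ function $m$ on $(0,\rho_\star]$ such that $m'\le0$, $m+\rho m'\ge0$, $m'(\rho_\star)=0$, $c^2/m(\rho_\star)\le K_c$, and

$$(2m+\rho m')\Big(\rho(1-\rho)-\frac{c-1}m\Big)=1.\tag{10}$$

**Theorem 2.** Let Assumption 1 hold, let $d\ge2$, and let $\gamma=c/(\mu(t+1))$ with $c\ge1$. Then

$$\lim_{T\to\infty}T\,\mathcal E_d(T;\gamma)=K_c\,\theta_{d-1}\,\frac{L^2}{\mu^2}.$$

**Remark 3.** The index is $d-1$ because disagreement parallel to the average error does not increase that error to leading order. When $d=1$ no other direction is available, which explains (6).

*Proof of Theorem 2.* Write $\theta=\theta_{d-1}$. By Lemma 2, the initial state changes $x_p(T)$ by $O(1/T)$, so we may take $\mathbf x(1)=0$.

*Upper bound.* Fix $\vartheta>\theta$ close enough to $\theta$ that $\rho_1=1-\sqrt{\theta/\vartheta}<\rho_\star$. Constants $C'$ may also depend on $\vartheta$. Let $\rho=1-\sqrt{2\Psi/\vartheta}$, and let $\hat\rho$ be its projection onto $[\rho_1,\rho_\star]$. Our Lyapunov function is

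$$W=q\,m(\hat\rho).$$

The function $\hat\rho$ is Lipschitz in $\Psi$, hence absolutely continuous in time. Its derivative vanishes almost everywhere on the set where $\rho\notin(\rho_1,\rho_\star)$.

We claim that $\dot W\le\vartheta+C'\varepsilon$ whenever $W\ge\vartheta t$ and $t\ge C'$. At such times $q/t\ge\vartheta/m(\hat\rho)\ge\vartheta/m(\rho_1)$, so (9) applies. It gives

$$J\le\varepsilon\quad\text{if }\rho\le\rho_1,\qquad J\le X_0+\varepsilon\quad\text{if }\rho\ge\rho_1,\qquad X_0:=\vartheta\rho(1-\rho).$$

In the first case we used $\Psi\ge\theta/2$. In the second we replaced $\theta$ by $\vartheta$, after which the maximum in (9) is at $\phi=\sqrt\vartheta(1-\rho)$. We now distinguish three cases.

(i) If $\rho\le\rho_1$, then $\dot W\le2m(\rho_1)\varepsilon$.

(ii) If $\rho\ge\rho_\star$, then $X_0\le\vartheta\rho_\star(1-\rho_\star)$ because $\rho_\star\ge1/2$. By (8) and (10),

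$$\dot W\le2m(\rho_\star)\,\vartheta\Big(\rho_\star(1-\rho_\star)-\frac{c-1}{m(\rho_\star)}\Big)+C'\varepsilon=\vartheta+C'\varepsilon.$$

(iii) Let $\rho_1<\rho<\rho_\star$. Since $\|\boldsymbol\zeta\|^2\ge X^2/q$, (8) gives

$$\vartheta(1-\rho)\dot\rho=-\dot\Psi\ge\frac{X^2}q-\frac{c-1}t(X_0+\varepsilon).$$

Using $m'\le0$ and $q\le Ct$, we obtain

$$\dot W\le Q(X)-(2m+\rho m')\frac{(c-1)q}t+C'\varepsilon,\qquad Q(X)=2mX+\frac{m'X^2}{\vartheta(1-\rho)}.$$

The function $Q$ is concave, and $Q'(X_0)=2(m+\rho m')\in[0,2m]$. Since $X\le X_0+\varepsilon$,

$$Q(X)\le Q(X_0)+2m\varepsilon=(2m+\rho m')X_0+2m\varepsilon.$$

Now $q/t\ge\vartheta/m$ and (10) give $\dot W\le\vartheta+C'\varepsilon$. This proves the claim.

On the set where the claim applies, $\varepsilon\le C'(t^{-1/2}+\|\boldsymbol\zeta\|)$. Integrating the derivative of $\max(W-\vartheta t,0)$ and using Lemma 5 gives

$$W(T)\le\vartheta T+C'\sqrt{T(1+\ln T)}.$$

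Also $|x_p(T)|\le(c/T)(\sqrt{q(T)}+C)$ and $q\le W/m(\rho_\star)$. Hence $T|x_p(T)|^2\le K_c\vartheta+o(1)$, uniformly over the costs. Let $\vartheta\downarrow\theta$.

*Lower bound.* Let $\boldsymbol\xi$ attain $\theta_{d-1}$ and put $b_i=\xi_i-\bar\xi$, regarded as a vector with last coordinate zero. Fix $a>0$ and put $\kappa^2=a/(\theta T)$. Let $n_i$ be the unit vector along $(\kappa u_i,1)\in\mathbb R^{d-1}\times\mathbb R$, and take

$$h_i(x)=M\operatorname{dist}(x,\mathbb Rn_i).$$

Set $\mathbf B_{ij}=\mathbf L_{ij}\,n_i\cdot n_j$ and $\beta_i=b_i\cdot n_i$. Let $\boldsymbol\eta$ solve $\dot{\boldsymbol\eta}=-\mathbf B\boldsymbol\eta+\dot w\boldsymbol\beta$ with $\boldsymbol\eta(1)=0$, and put $z_i=\eta_in_i$. The vectors

$$v_i=b_i-\big((\mathbf L\mathbf z)_i+\dot z_i\big)/\dot w$$

are orthogonal to $n_i$ and bounded on $[1,T]$. For large $M$ they belong to $\partial h_i(x_i)$, so $\mathbf z$ is the solution of (4).

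Testing $\mathbf B$ on the vector with entries $|(\kappa u_i,1)|$ shows that its smallest eigenvalue is at most $\kappa^2\theta=a/T$. As $T\to\infty$ we have $\mathbf B\to\mathbf L$, whose zero eigenvalue is simple. The corresponding eigenvector $\boldsymbol\varphi$ of $\mathbf B$, with $\|\boldsymbol\varphi\|=1$, can therefore be chosen to tend to $\mathbf 1$. Thus $\langle\boldsymbol\varphi,\boldsymbol\beta\rangle=\kappa(\theta+o(1))$, and

$$\|\mathbf x(T)\|\ge\frac{\langle\boldsymbol\varphi,\boldsymbol\eta(T)\rangle}{T^c}\ge\kappa(\theta+o(1))\int_{1/T}^1e^{-a(1-s)}cs^{c-1}ds.$$

So $T\max_p|x_p(T)|^2\ge\theta c^2S(a)^2/a-o(1)$. Maximizing over $a$ finishes the proof. ∎

### C. Arbitrary step sizes and time averages

**Lemma 7.** There is a scalar instance with $x_i(0)=1$ such that, for every step size, its network average $\omega_1(t)=\bar x(t)$ satisfies

$$\omega_1(t)\ge\frac{\tau}{t+3H},\qquad\omega_1(t)\ge\frac1{w(t)}.$$

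Moreover, $w$ increases by at most $3Hw(t)\omega_1(t)/\tau$ on any subinterval of $[0,t]$ of length at most $H$.

**Lemma 8.** Let $d\ge2$, $\theta=\theta_{d-1}$ and $T>0$. There is an instance with $\mathbf x(0)=0$ such that, for every step size, the last coordinate $\omega_2(t)$ of $\bar x(t)$ satisfies

$$\theta\le2\sqrt{\theta T+2\tau^2}\;\omega_2(t)+C\omega_1(t),\qquad0\le t\le T.$$

Here $\omega_1$ is the function of Lemma 7 for the same step size.

**Theorem 3.** Let Assumption 1 hold. Then

$$\mathcal E_1^\star(T)\ge\frac{L^2\tau^2}{\mu^2(T+3H)^2}\quad\text{for all }T,\qquad\lim_{T\to\infty}T^2\mathcal E_1^\star(T)=\frac{L^2\tau^2}{\mu^2}.$$

For $d\ge2$, as $T\to\infty$,

$$\Big(\frac14-o(1)\Big)\frac{L^2\theta_{d-1}}{\mu^2T}\le\mathcal E_d^\star(T)\le\big(K_1+o(1)\big)\frac{L^2\theta_{d-1}}{\mu^2T}.$$

**Remark 4.** For $d\ge2$, the step size $1/(\mu(t+1))$ is thus asymptotically optimal within the factor $4K_1<1.63$. We do not determine the exact constant for the best step size in this case. The limits are taken on a fixed graph, and for $d\ge2$ the hard costs depend on $T$.

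*Proof of Theorem 3.* The error of the worst node is at least that of the network average. Integrating Lemma 7 against $\nu$ gives the scalar lower bound.

For the matching upper bound, use $\gamma=1/(t+1/T)$ until $T'=T-\sqrt T$, and $\gamma=0$ afterwards. Lemmas 2 and 3 give $|\bar x(T')|\le(\tau+1/T)/T'$ and $|x_i(T')|=O(1/T)$. On $[T',T]$ the average is constant, and the disagreement contracts by $e^{-\sigma_2(\mathbf L)\sqrt T}$. Hence $|x_p(T)|\le(\tau+o(1))/T$.

For $d\ge2$, embed the scalar instance in one coordinate. Both $\int\omega_1d\nu$ and $\int\omega_2d\nu$ are then at most $\mathcal E_d(T;\gamma,\nu)^{1/2}$. Lemma 8 gives

$$\mathcal E_d^\star(T)^{1/2}\ge\frac{\theta}{2\sqrt{\theta T+2\tau^2}+C}.$$

The upper bound follows from Theorem 2. ∎

**Remark 5.** The lower bounds also hold for differentiable costs. In all our instances the $h_i$ are $M$-Lipschitz for some $M$. Their Moreau envelopes $h_i^\lambda$ are nonnegative, vanish at $0$, and satisfy $\nabla h_i^\lambda(x)\in\partial h_i(x-\lambda\nabla h_i^\lambda(x))$. Monotonicity gives $\frac d{dt}\|\mathbf x-\mathbf x^\lambda\|^2\le4\lambda M^2\gamma$, so the trajectories converge uniformly on $[0,T]$ as $\lambda\to0$.

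In Lemmas 7 and 8, $f_i-\frac12|\cdot|^2$ is $4$-Lipschitz. The nodes therefore stay in the ball of radius $4$, where $f_i$ is $8$-Lipschitz. Up to constant factors, Theorem 3 thus persists under a Lipschitz hypothesis on the region visited.

## V. Examples

We evaluate the bounds analytically on two families of networks.

### A. Two clusters

Join two cliques of $n$ nodes by one edge. Then $\sigma^I=n$ and $\|\mathbf L^E\|=\sigma^E=2$. Take $\xi_i=\pm1$ according to the cluster, and use $\|\boldsymbol\xi\|^4\le\langle\boldsymbol\xi,\mathbf L\boldsymbol\xi\rangle\langle\boldsymbol\xi,\mathbf L^+\boldsymbol\xi\rangle$. This gives

$$n/2\le\theta_k\le\Lambda=n/2+1+1/n.$$

By Lemma 1, $\tau$ and $H$ also have order $n$. Lemma 7 then shows that the error at time $T=n$ stays bounded away from zero as $n\to\infty$, even from a common initial point. The cluster size is therefore unavoidable in the convergence time.

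This requires a correction to the network constant of [1]. On this family, with a common initial point, the bound stated there is $O(\ln(T)/T)$ uniformly in $n$. No locally integrable step size achieves that when $L$ bounds each local gradient. The proof in [1] uses $L$ as a bound on the Euclidean norm of the stacked gradient, which can be $\sqrt N$ times larger. Under that reading, the factor $L^2\Lambda$ in (7) improves to $L^2\Lambda/N$, since Lemma 4 uses $\theta_d$ only to bound $\langle\mathbf b,\mathbf u\rangle$.

### B. A ring of clusters

Arrange $r\ge3$ cliques of $n\ge2$ nodes in a ring, and join consecutive cliques by single, vertex-disjoint edges. Then $\sigma^E=4\sin^2(\pi/r)$. Taking $\xi_i=(\cos(2\pi\alpha/r),\sin(2\pi\alpha/r))$ on cluster $\alpha$ gives

$$n/\sigma^E\le\theta_k\le\Lambda=(n+2)/\sigma^E+1/n\qquad(k\ge2).$$

For $d\ge3$, the limit in Theorem 2 is therefore

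$$\big(1+O(1/n)\big)\,\frac{K_c\,n\,L^2}{4\mu^2\sin^2(\pi/r)}.$$

## Appendix

### A. Proof of Lemma 3

Put $\tilde u_i=u_i-\min_ju_j\ge0$ and $\boldsymbol\Delta=\mathbf z-\dot w\tilde{\mathbf u}$. By (4),

$$\dot{\boldsymbol\Delta}=-\mathbf L\boldsymbol\Delta-\dot w\mathbf v-\ddot w\tilde{\mathbf u},\qquad\boldsymbol\Delta(0)\le0.$$

Suppose $i$ maximizes $\Delta_i$ and $\Delta_i>0$. Then $z_i>0$, so $v_i\ge0$. All three terms of $\dot\Delta_i$ are then nonpositive. Hence $\boldsymbol\Delta\le0$ at all times.

Dividing by $w$, and applying the same argument to $-\mathbf x$, gives

$$\gamma(u_p-\max_ju_j)\le x_p\le\gamma(u_p-\min_ju_j).$$

Both claims follow from $|u_j|\le\tau$ and $\bar u=0$. ∎

### B. Proof of Lemma 4

The function $s\mapsto h_i(x_i(s))-v_i(t)\cdot x_i(s)$ is minimized at $s=t$. Hence $\frac d{dt}h_i(x_i)=v_i\cdot\dot x_i$ almost everywhere, and

$$\dot D=\langle\mathbf v,\dot{\mathbf z}\rangle+\frac{\dot w}N\sum_i\big(h_i(x_i)-v_i\cdot x_i\big)\le\langle\mathbf v,\dot{\mathbf z}\rangle.$$

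Since $\mathbf L\mathbf z/\dot w-\mathbf b+\mathbf v=-\dot{\mathbf z}/\dot w$, this proves (5). As $V(0)=0$, we get $V\le0$ and

$$\|\mathbf z(t)\|^2\le\int_0^t\dot w\ \int_0^t\frac{\|\dot{\mathbf z}\|^2}{\dot w}\le-w(t)V(t).$$

Put $\ell^2=\langle\mathbf x,\mathbf L\mathbf x\rangle$. Dividing by $w^2$ and dropping $D$ gives

$$\|\mathbf x\|^2+\frac{\ell^2}{2\gamma}\le\langle\mathbf b,\mathbf x\rangle=\langle\mathbf u,\mathbf L\mathbf x\rangle\le\sqrt{\theta_d}\,\ell.$$

Thus $\|\mathbf x\|^2\le\gamma\theta_d/2$ and $\ell\le2\gamma\sqrt{\theta_d}$. Finally, $x_p-\bar x=(\mathbf L^+\mathbf L\mathbf x)_p$, so Cauchy–Schwarz gives $|x_p-\bar x|^2\le N\mathbf L^+_{pp}\ell^2\le H\ell^2$. ∎

### C. Proof of Lemma 5

Lemma 4 gives $q\le Ct$ and $|y_p-\bar y|\le C$. Put $\boldsymbol\delta=\mathbf L\mathbf y-\mathbf b$ and $\phi=\langle\boldsymbol\delta,\mathbf L^+\boldsymbol\delta\rangle^{1/2}$. Then

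$$\bar\delta=0,\qquad\boldsymbol\zeta=-\boldsymbol\delta-\mathbf v,\qquad\mathbf y-\mathbf 1\bar y=\mathbf L^+\boldsymbol\delta+\mathbf u,\qquad\Psi=\frac{\phi^2}2+\frac D{\dot w}.$$

Since $V\le0$, we have $\phi^2/2\le\Psi\le\theta_d/2$. In particular $|\delta_i|\le C$. Define

$$J=-\langle\mathbf y,\boldsymbol\delta\rangle-\frac D{\dot w}=-\frac12\langle\mathbf y,\mathbf L\mathbf y\rangle-\frac V{\dot w}=-\langle\mathbf u,\boldsymbol\delta\rangle-\frac{\phi^2}2-\Psi.$$

We use the three expressions in turn.

- The first, with $\langle\mathbf v,\mathbf z\rangle\ge D$, gives $X\le J$.
- The second, with (5) and $\ddot w/\dot w=(c-1)/t$, gives the bound on $\dot\Psi$.
- The third gives $J\le\theta_d/2$. Integrating the bound on $\dot\Psi$ then bounds $\int\|\boldsymbol\zeta\|^2$.

The formula for $\dot q$ follows from $\dot{\mathbf y}=\boldsymbol\zeta-(c-1)\mathbf y/t$.

It remains to prove (9). For $q\ge C$ we have $|\bar y|\ge\sqrt q/2\ge1$. Let $n=\bar y/|\bar y|$. Since $v_i\cdot y_i\ge0$, we have $\delta_i\cdot y_i\le|\zeta_i||y_i|$. The bounds on $|y_i-\bar y|$ and $|\delta_i|$ then give

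$$\delta_i\cdot n\le C(q^{-1/2}+\|\boldsymbol\zeta\|).$$

These $N$ numbers sum to zero, so their absolute values obey the same bound with a larger $C$.

Let $\Pi$ be the projection onto $n^\perp$. The vectors $\Pi b_i$ lie in a ball of radius $1$ in a space of dimension $d-1$. By Cauchy–Schwarz,

$$-\langle\mathbf u,\boldsymbol\delta\rangle\le-\langle\mathbf L^+\Pi\mathbf b,\boldsymbol\delta\rangle+\varepsilon\le\sqrt{\theta_{d-1}}\,\phi+\varepsilon.$$

Inserting this in the third expression for $J$ proves (9). ∎

### D. Proof of Lemma 6

We have $0<S<1$ and $S(a)=a^{1-c}e^{-a}\int_0^ae^ss^{c-1}ds$. Hence

$$S'=1-S-(c-1)S/a.\tag{11}$$

Put $j=2aS'-S=2a(1-S)-(2c-1)S$, so that $(S^2/a)'=Sj/a^2$. Near $0$ we have $j\sim a/c>0$, while $S^2/a\to0$ at infinity. So $j$ has a first positive zero $a_\star$.

At $a_\star$ we have $2aS'=S$ and $(2c-1)S'=1-S$. Therefore

$$0\ge j'(a_\star)=2(1-S)-(2a_\star+2c-1)S'=1-2S(a_\star).$$

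Thus $\rho_\star=S(a_\star)\in[1/2,1)$.

On $(0,a_\star]$ we have $S'>0$, so we may define $m$ by $m(S(a))=a/S(a)^2$. The sign of $j$ gives $m'\le0$ and $m'(\rho_\star)=0$. The definition of $K_c$ gives $c^2/m(\rho_\star)\le K_c$. Since $S(a)/a$ decreases, $\rho m=a/S$ increases, so $m+\rho m'\ge0$. Finally, $\rho^2m=a$ implies $\rho(2m+\rho m')S'=1$, which is (10) by (11). ∎

### E. Proof of Lemma 7

Choose $p$ with $\sum_j|\mathbf L^+_{pj}|=\tau$. Put $\xi_j=-\operatorname{sign}\mathbf L^+_{pj}$, $b_j=\xi_j-\bar\xi$ and $h_j(x)=2\max(-x,0)$. Then $u_p=-\tau$, $|b_j|\le2$ and $v_j\in[-2,0]$.

If $z_i$ is minimal and negative, then $v_i=-2$ and $\dot z_i\ge0$. Hence $\mathbf z\ge0$. Also $\dot{\bar z}=-\dot w\bar v\ge0$, so $\bar z=w\omega_1$ is nondecreasing and at least $1$.

The bound $|\mathbf L^+_{pj}|\le H/N$ gives $|(\mathbf L^+\mathbf z)_p|\le H\bar z$ and

$$\frac d{dt}(\mathbf L^+\mathbf z)_p=\bar z-z_p-\tau\dot w-\dot w(\mathbf L^+\mathbf v)_p\le\bar z-\tau\dot w+H\dot{\bar z}.$$

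Integration over $[s,t]$ yields

$$\tau\big(w(t)-w(s)\big)\le(t-s+2H)\,\bar z(t).$$

Since $\bar z$ is nondecreasing, this proves the claim about subintervals. Taking $s=0$ and using $\tau w(0)=\tau\le H\bar z(t)$ gives $\omega_1(t)\ge\tau/(t+3H)$. ∎

### F. Proof of Lemma 8

Let $\boldsymbol\xi$ attain $\theta=\theta_{d-1}$, and put $b_i=\xi_i-\bar\xi\in\mathbb R^{d-1}$. First-order optimality of $\xi_i$, tested at the feasible point $\bar\xi$, gives $b_i\cdot u_i\ge0$. Set

$$\kappa=(\theta T+2\tau^2)^{-1/2},\qquad k_i=\kappa\,b_i\cdot u_i\in[0,2],\qquad h_i(x',x'')=\max(0,\,b_i\cdot x'-k_ix''),$$

where $(x',x'')\in\mathbb R^{d-1}\times\mathbb R$. Write $z_i=(P_i,Y_i)$. Then (4) reads

$$\dot P_i=-(\mathbf L\mathbf P)_i+\dot w\pi_ib_i,\qquad\dot Y_i=-(\mathbf L\mathbf Y)_i+\dot w(1-\pi_i)k_i,$$

where $\pi_i\in[0,1]$, and $\pi_i=0$ if $b_i\cdot P_i>k_iY_i$. The weights $\pi_i$ cancel in the derivative of $\langle\mathbf u,\mathbf P\rangle+\bar Y/\kappa$. Integrating that derivative gives

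$$\theta\big(w(t)-1\big)=\frac{\bar Y(t)}\kappa+\langle\mathbf u,\mathbf P(t)\rangle+\int_0^t\langle\mathbf b,\mathbf P\rangle.\tag{12}$$

Fix $t\le T$. The mean $\bar Y$ is nonnegative and nondecreasing. For $s\le t$, variation of constants gives

$$|Y_i(s)-\bar Y(s)|\le C\kappa\int_0^se^{-\sigma_2(\mathbf L)(s-s')}\dot w(s')\,ds'\le C\kappa\,w(t)\omega_1(t).$$

The last step splits the integral into intervals of length $H$ and applies Lemma 7. Thus, on $[0,t]$,

$$Y_i\le M:=\bar Y(t)+C\kappa\,w(t)\omega_1(t),\qquad M>0.$$

Put $\mathbf P^\circ=\kappa M\mathbf u$. Then $\pi_ib_i\cdot(P_i-P_i^\circ)=\pi_i(b_i\cdot P_i-k_iM)\le0$. Since $\mathbf L$ is positive semidefinite,

$$\frac12\frac d{ds}\|\mathbf P-\mathbf P^\circ\|^2\le-\langle\mathbf L\mathbf P^\circ,\mathbf P-\mathbf P^\circ\rangle=-\kappa M\big(\langle\mathbf b,\mathbf P\rangle-\kappa M\theta\big).$$

Integrate over $[0,t]$. Then use $\langle\mathbf P^\circ,\mathbf P\rangle\le\frac32\|\mathbf P^\circ\|^2+\frac12\|\mathbf P-\mathbf P^\circ\|^2$ and $\|\mathbf P^\circ\|\le\kappa M\tau$. After division by $\kappa M$,

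$$\langle\mathbf u,\mathbf P(t)\rangle+\int_0^t\langle\mathbf b,\mathbf P\rangle\le\kappa M(\theta T+2\tau^2)=\frac M\kappa.$$

By (12), $\theta(w(t)-1)\le2\bar Y(t)/\kappa+Cw(t)\omega_1(t)$. Dividing by $w(t)$ and using $1/w(t)\le\omega_1(t)$ proves the lemma. ∎
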